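# On the Size of Branch-and-Bound Trees for a Class of Generalized Semi-infinite Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a convex function plus the optimal value of a parametric concave quadratic program with $d$ variables and $k$ inequality constraints. Levitin and Tichatschke proposed to dualize the inner program and to apply rectangular branch-and-bound to the $k$ resulting bilinear terms. For normalized data satisfying a uniform constraint qualification, we give branching rules whose trees, at fixed tolerance $\varepsilon$, have size polynomial in $k$, with a degree bounded independently of all dimensions. If the inner objective does not depend on the parameter and has concavity modulus $\lambda\geqslant0$, the best worst-case degree is of order $d\ln\big(1+1/(d\varepsilon(\lambda+\varepsilon))\big)$ for $d\geqslant5$ and small $\varepsilon$. For $d=5$, no branching rule is polynomial in both $k$ and $1/\varepsilon$, although polynomially many of the same relaxations suffice on overlapping boxes.

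**Key words:** Branch-and-bound algorithm, Complexity, Cutting plane method, Parametric quadratic programming, Semi-infinite optimization

## 1. Introduction

Surveys of *generalized semi-infinite programming* (GSIP), in which the index set moves with the decision variable, are given by Stein (2012) and Djelassi et al. (2021). An early global method is due to Levitin and Tichatschke (1998). They replace a quadratic lower level problem by its dual, enclose the multipliers in a box, and are left with one bilinear term for each lower level constraint. These terms are relaxed by their convex envelopes (McCormick, 1976; Al-Khayyal and Falk, 1983) within a branch-and-bound scheme. The number of partitions is not estimated there.

Min-max problems with coupled linear constraints are NP-hard (Tsaknakis et al., 2023). The usual estimates for subdivision methods are exponential in the number of nonconvex directions (Vavasis, 1992), or concern the neighbourhood of a nondegenerate minimizer (Du and Kearfott, 1994). In integer programming, exponential lower bounds valid for all branching rules are known (Dey et al., 2023), and Encz et al. (2025) showed that branch-and-bound yields polynomial approximation schemes for certain knapsack and scheduling problems. We know of no matching upper and lower estimates for the method of Levitin and Tichatschke.

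We study the problem

$$c(x)+m(x)\to\min,\qquad x\in\mathcal X, \tag{1.1}$$

where

$$m(x):=\max_{z\in\mathbb R^d}\left\{\tfrac12\langle Gz,z\rangle+\langle \ell+Hx,z\rangle:\ \langle p_s,z\rangle+q_s(x)\leqslant0\ \ (s=1,\dots,k)\right\}. \tag{1.2}$$

The set $\mathcal X$ and the functions $c$ and $-q_s$ are convex, and $G$ is symmetric and negative semi-definite. In epigraph form this is a GSIP whose index set is a moving polyhedron.

The method subdivides a box of dimension $2k$, so one expects trees of size exponential in $k$. We ask how fast the *smallest* tree grows with $k$, and which property of the lower level problem determines this growth.

The data are subject to a constraint qualification with constant $\zeta$ and to a normalization (Assumptions A–C below). Let the eigenvalues of $-G$ lie in $[\lambda,1]$, let $\varepsilon\in(0,1]$ be the tolerance, and put

$$\Lambda:=\frac1{\varepsilon(\lambda+\varepsilon)},\qquad \Gamma:=d\,\ln\Big(1+\frac{\Lambda}{d}\Big). \tag{1.3}$$

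With constants depending only on $\zeta$, we prove the following.

- For $H=0$ there is a tree with $(2k/\varepsilon)^{O(\Gamma)}$ leaves (Theorem 3.1). Every problem with definite $G$ can be rewritten so that $H=0$.
- For $d\geqslant5$, small $\varepsilon$ and large $k$, there are problems with $H=0$ for which every tree has $k^{\Omega(\Gamma)}$ leaves (Theorem 4.1).
- For arbitrary $H$ there is a tree with $(2k/\varepsilon)^{O(\varepsilon^{-4})}$ leaves (Theorem 3.2). We do not claim that this exponent is sharp.

For large $d$, the exponent $\Gamma$ is of order $\varepsilon^{-2}$ if the lower level is linear, and of order $(\lambda\varepsilon)^{-1}$ if $\lambda\geqslant\varepsilon$. For fixed $d$ it is of order $d\ln(1/\varepsilon)$. These are the classical orders of the information complexity of nonsmooth convex minimization (Nemirovsky and Yudin, 1983). Thus the information complexity of the lower level reappears as the *degree* of the tree size.

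The factor $\ln(1/\varepsilon)$ is caused by recursive splitting. For $H=0$, the same relaxations need only $O(k/\varepsilon)^d$ boxes if these may overlap (Proposition 2.3 and Corollary 4.1).

Several of our tools come from elsewhere. Bounding a tree by the number of turns of one kind along its paths is an idea found in Ehrenfeucht and Haussler (1989) and in Encz et al. (2025). Our branching points are generated by a cutting plane method in the manner of Kelley (1960) and by the method of centres of gravity (Levin, 1965). The lower estimate uses an adversary argument of the type employed for tree-like resolution (Pudlák and Impagliazzo, 2000). For Boolean functions, a quasi-polynomial gap between decision trees and coverings was found by Jukna et al. (1999).

Section 2 contains the assumptions and describes the method. The branching rules are constructed in Section 3, and the lower estimate is proved in Section 4.

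## 2. Notation and standing assumptions

Write $h(x):=\ell+Hx$, $\mathcal H:=h(\mathcal X)$, $Py:=\sum_s y_sp_s$, and

$$D(v):=\{z:\langle p_s,z\rangle\leqslant v_s\ \ \forall s\},\qquad M(h,v):=\max_{z\in D(v)}\left\{\tfrac12\langle Gz,z\rangle+\langle h,z\rangle\right\}. \tag{2.1}$$

Then $m(x)=M(h(x),-q(x))$, and $M$ is nondecreasing in $v$. The optimal value of (1.1) is denoted by $\mu^*$.

ASSUMPTION A. The set $\mathcal X$ is nonempty, convex and compact. The functions $c$ and $-q_s$ are convex and continuous, and $\underline v\leqslant -q(x)\leqslant\bar v$ on $\mathcal X$.

ASSUMPTION B. We have $\|p_s\|\leqslant1$, and there are $\zeta\in(0,1)$ and a unit vector $\tilde z$ with $\langle p_s,\tilde z\rangle\leqslant-\zeta$ for all $s$.

ASSUMPTION C. The eigenvalues of $-G$ lie in $[\lambda,1]$, where $\lambda\geqslant0$. For all $h\in\mathcal H$ and $v\in[\underline v,\bar v]$, we have $\|h\|\leqslant1$, and the maximum in (2.1) is attained at some point of norm at most $1$.

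Assumption B is the constraint qualification of Levitin and Tichatschke for inequality constraints. Assumption C fixes the units in which $\varepsilon$ is measured. Indeed, if $m$ is finite on $\mathcal X$, then (2.1) is solvable for all $h\in\mathcal H$ and all $v$. Its solution map is polyhedral, so it has a bounded selection on $\mathcal H\times[\underline v,\bar v]$. It remains to rescale $z$ and the objective.

If $G$ is definite, one may substitute $z-G^{-1}h(x)$ for $z$ before rescaling. This adds a convex function to $c$ and affine functions to the $q_s$, and gives a problem with $H=0$.

By quadratic programming duality,

$$M(h,v)=\min_{y\geqslant0}\{\pi(h,y)+\langle y,v\rangle\},\qquad \pi(h,y):=\sup_z\left\{\tfrac12\langle Gz,z\rangle+\langle h-Py,z\rangle\right\}. \tag{2.2}$$

Put $N:=3/\zeta$.

PROPOSITION 2.1. *For $h\in\mathcal H$ and $v\in[\underline v,\bar v]$, every minimizer $y$ in (2.2) satisfies $\|y\|_1\leqslant N$. Some minimizer has at most $d$ nonzero components.*

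*Proof.* Let $z$ be optimal in (2.1) with $\|z\|\leqslant1$. Then $Py=h+Gz$, so $\zeta\|y\|_1\leqslant-\langle Py,\tilde z\rangle\leqslant2$. For the second statement, apply Carathéodory's theorem to the cone of active normals. □

For a box $B=[y^-,y^+]\times[a,b]$ contained in $B_0:=[0,N]^k\times[\underline v,\bar v]$, the convex *estimating problem* of Levitin and Tichatschke is

$$c(x)+\pi(h(x),y)+\sum_s co_s(y_s,v_s)\to\min,\qquad x\in\mathcal X,\quad (y,v)\in B,\quad -q(x)\leqslant v. \tag{2.3}$$

Here

$$co_s(y_s,v_s):=\max\{a_sy_s+y_s^-(v_s-a_s),\ \ b_sy_s-y_s^+(b_s-v_s)\} \tag{2.4}$$

is the convex envelope of $y_sv_s$. Let $\beta(B)$ be the optimal value of (2.3), with $\beta(B)=+\infty$ if the problem is infeasible.

A *tree* is obtained from $B_0$ by finitely many splits, each of which cuts a box in two along a hyperplane $y_s=\vartheta$ or $v_s=\vartheta$. It is an *$\varepsilon$-tree* if $\beta(B)\geqslant\mu^*-\varepsilon$ for every leaf $B$. Every run of the method that stops with tolerance $\varepsilon$ produces an $\varepsilon$-tree, whatever its rules for branching, node selection and finding feasible points.

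Enlarging the initial box cannot reduce the size of the smallest $\varepsilon$-tree, because a tree can be restricted to $B_0$ and $\beta$ does not decrease on subboxes.

PROPOSITION 2.2. *At a feasible point $(x,y,v)$ of (2.3), the objective is at least $c(x)+M(h(x),a)$. If $H=0$ and $M(\ell,b)-M(\ell,a)\leqslant\varepsilon$, it is at least $c(x)+m(x)-\varepsilon$, and hence $\beta(B)\geqslant\mu^*-\varepsilon$.*

*Proof.* Use $co_s(y_s,v_s)\geqslant a_sy_s$, formula (2.2), and $m(x)\leqslant M(h(x),b)$. □

For comparison with trees, we record what overlapping boxes can achieve.

PROPOSITION 2.3. *If $H=0$, then $B_0$ is covered by at most $(k+1)^d(1+8N/\varepsilon)^d$ boxes $B$ with $\beta(B)\geqslant\mu^*-\varepsilon$.*

*Proof.* Let $\delta:=\varepsilon/(4N)$, and fix a $\delta$-net of the unit ball with at most $(1+2/\delta)^d$ points. Given $v\in[\underline v,\bar v]$, take an optimal $z$ in the unit ball, a net point $z'$ within distance $\delta$ of $z$, and an optimal multiplier $y$ whose support $S$ has at most $d$ elements. Let $[a,b]$ consist of those $v'\in[\underline v,\bar v]$ with

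$$v'_s\geqslant\langle p_s,z'\rangle-\delta\quad\forall s,\qquad v'_s\leqslant\langle p_s,z'\rangle+\delta\quad\forall s\in S.$$

This box contains $v$ and depends only on $(z',S)$. If $y'$ is an optimal multiplier for $a$, then

$$M(\ell,b)\leqslant M(\ell,v)+\langle y,b-v\rangle\leqslant M(\ell,v)+2\delta N,$$

$$M(\ell,a)\geqslant M(\ell,v)+\sum_sy'_s(a_s-\langle p_s,z\rangle)\geqslant M(\ell,v)-2\delta N.$$

Now apply Proposition 2.2 to $[0,N]^k\times[a,b]$. □

## 3. Branching rules derived from cutting plane methods

In this section only the variables $v_s$ are split, and $C$ denotes constants depending only on $\zeta$. Put

$$\operatorname{viol}(z,v):=\max\{0,\ \max_s(\langle p_s,z\rangle-v_s)\}.$$

The following subdivision, called a *probe at $z$*, replaces one call of a separation oracle.

PROPOSITION 3.1. *Let $\operatorname{viol}(z,a)\leqslant L\delta$, where $L\in\mathbb N$ and $\delta>0$. Then $[a,b]$ can be split recursively into at most $kL+1$ boxes $[a',b']$, for each of which either $\operatorname{viol}(z,a')=0$, or some index $s$ satisfies*

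$$\langle p_s,z\rangle-b'_s\geqslant \operatorname{viol}(z,a')-\delta. \tag{3.1}$$

*Proof.* Start with the current box $[a',b']=[a,b]$. For $l=L-1,\dots,0$, and within each round for $s=1,\dots,k$, put $\vartheta:=\langle p_s,z\rangle-l\delta$ and proceed as follows.

- If $\vartheta\leqslant a'_s$, do nothing.
- Otherwise, if $\vartheta\geqslant b'_s$, declare the current box a leaf and stop.
- Otherwise, split at $v_s=\vartheta$, declare the lower part a leaf, and continue with the upper part.

Throughout round $l$ we have $\operatorname{viol}(z,a')\leqslant(l+1)\delta$, so the leaves declared in that round satisfy (3.1). A box remaining after the last round has $\operatorname{viol}(z,a')=0$. □

We need two classical inequalities.

(G) A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume (Grünbaum, 1960).

(S) For a centred Gaussian vector $\xi$, the probability of an intersection of finitely many events $|\langle u_i,\xi\rangle|\leqslant t_i$ is at least the product of their probabilities (Šidák, 1967).

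PROPOSITION 3.2. *Fix $h\in\mathcal H$. Every box $[a^0,b^0]\subset[\underline v,\bar v]$ can be split recursively into at most $(2k/\varepsilon)^{C\Gamma}$ boxes $[a,b]$ with $M(h,b)-M(h,a)\leqslant\varepsilon$.*

*Proof.* Put $\alpha:=\lambda+\varepsilon$ and

$$\phi(z):=-\tfrac12\langle Gz,z\rangle-\langle h,z\rangle+\tfrac\varepsilon2\|z\|^2,\qquad U(v):=\min_{D(v)}\phi .$$

The function $\phi$ is strongly convex with modulus $\alpha$. By Assumption C we have $0\leqslant U(v)+M(h,v)\leqslant\varepsilon/2$, and the minimizer defining $U(v)$ has norm at most $1$. At this minimizer $\|\nabla\phi\|\leqslant3$. As in Proposition 2.1, the sum of the multipliers is therefore at most $N$, which gives

$$U(v)\leqslant\phi(z)+N\operatorname{viol}(z,v)\qquad\forall z. \tag{3.2}$$

Each box $[a,b]$ will carry a *model*

$$f(z)=\phi(z)+N\max\{0,\ \langle p_s,z\rangle-\vartheta\ \ ((s,\vartheta)\in\mathcal L)\},$$

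where the list $\mathcal L$ is initially empty and $b_s\leqslant\vartheta$ for each of its members. Since $f=\phi$ on $D(b)$, we have $\min f\leqslant U(b)$. With $\Delta:=U(a)-\min f$, it follows that

$$M(h,b)-M(h,a)\leqslant\Delta+\varepsilon/2.$$

We stop when $\Delta\leqslant\varepsilon/2$. Otherwise we choose a point $z$ with $f(z)\leqslant U(a)$ and probe at $z$ with $\delta:=\varepsilon/(8N)$. In each resulting box for which (3.1) holds, we add $(s,b'_s)$ to the list. Let primes refer to the new box. In both cases of Proposition 3.1, inequality (3.2) gives

$$f'\geqslant f,\qquad U(a')\leqslant U(a),\qquad f'(z)\geqslant U(a')-\varepsilon/8. \tag{3.3}$$

Let $z^0$ be the minimizer defining $U(a^0)$. Every probe point has $\phi(z)\leqslant\phi(z^0)$, so $\|z-z^0\|\leqslant6/\alpha$ and $\operatorname{viol}(z,a)\leqslant6/\alpha$. We can therefore take $L=\lceil48N\Lambda\rceil$. Also, $\Delta\leqslant\phi(z^0)-\min\phi\leqslant9/(2\alpha)$ at all times.

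Since $kL+1\leqslant(2k/\varepsilon)^C$, it remains to choose the points so that each path contains at most $C\Gamma$ probes.

*First rule: probe at the minimizer $z$ of $f$.* Let $z'$ minimize $f'$, and suppose that $\Delta'>\varepsilon/2$. The function $f'-f$ has Lipschitz constant $2N$, and $f(z)\leqslant f(z')$. By (3.3),

$$\tfrac34\Delta'\leqslant f'(z)-f'(z')\leqslant2N\|z-z'\|.$$

Consequently,

$$\Delta-\Delta'\geqslant f(z')-f(z)\geqslant\frac\alpha2\|z-z'\|^2\geqslant\frac{\alpha\Delta'^2}{16N^2},$$

and so

$$\frac1{\Delta'}-\frac1\Delta\geqslant\frac{\alpha}{16N^2+\alpha\Delta'}\geqslant\frac\alpha{17N^2}.$$

A path that has not stopped after $j$ probes thus satisfies

$$\varepsilon/2<\Delta\leqslant 17N^2/(\alpha j). \tag{3.4}$$

Hence $j<34N^2\Lambda$. This settles the case $d\geqslant\Lambda$, in which $\Gamma\geqslant\Lambda\ln2\geqslant\frac12\ln 2$.

*Second rule, for $d<\Lambda$.* Make $d$ probes by the first rule. From then on, probe at the centroid of

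$$K:=\{z:f(z)\leqslant U(a)-\varepsilon/4\}.$$

By (3.3), the new set $K'$ is a convex subset of $K$ that misses the centroid. By (G), each probe multiplies the volume by at most $1-1/e$.

We measure volumes after a linear change of variables that turns the Hessian of $\phi$ into $\alpha I$. This preserves centroids and does not lengthen the normals $p_s$. By (3.4), the first set $K$ lies in a ball of radius $\sqrt{34}\,N/(\alpha\sqrt d)$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. After $j$ centroid probes, therefore,

$$\operatorname{vol}K\leqslant(1-1/e)^j\,(2\pi)^{d/2}\big(10N/(\alpha d)\big)^d. \tag{3.5}$$

Suppose that still $\Delta>\varepsilon/2$. Let $z^*$ minimize $f$, and put $\sigma:=\varepsilon/(20N)$. Let $Q$ be the set of all $\xi$ such that $|\langle u,\xi\rangle|\leqslant2\sigma$ whenever $u$ is a coordinate vector or one of the at most $d+j$ listed normals. The vector $-\nabla\phi(z^*)/N$ is a convex combination of $0$ and the listed normals. Since $\alpha d\varepsilon<1$,

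$$f(z^*+\xi)-f(z^*)\leqslant4N\sigma+2\alpha d\sigma^2\leqslant\varepsilon/4\qquad\forall\xi\in Q.$$

Thus $z^*+Q\subset K$. By (S), the centred Gaussian measure with covariance $\sigma^2I$ gives $Q$ mass at least $0.95^{2d+j}$. Its density is at most $(2\pi\sigma^2)^{-d/2}$, so

$$\operatorname{vol}K\geqslant(2\pi)^{d/2}\sigma^d\,0.95^{2d+j}.$$

Together with (3.5), this yields $(3/2)^j\leqslant(225N^2\Lambda/d)^d$. Hence $d+j+1\leqslant C\Gamma$. □

THEOREM 3.1. *Let Assumptions A–C hold with $H=0$. Then there is an $\varepsilon$-tree with at most $(2k/\varepsilon)^{C\Gamma}$ leaves. A solution of (2.3) on a leaf with smallest $\beta$ satisfies $c(x)+m(x)\leqslant\mu^*+\varepsilon$.*

*Proof.* Combine Propositions 3.2 and 2.2. By Proposition 2.1 and (2.2), the smallest value of $\beta$ on the leaves is at most $\mu^*$. □

The first rule alone gives the exponent $C\Lambda$ in every dimension, and its branching points are found by convex quadratic programming. Neither rule uses $c$ or $\mathcal X$.

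For $H\neq0$, we apply Proposition 3.2 at a few adaptively chosen points of $\mathcal H$.

THEOREM 3.2. *Under Assumptions A–C, with arbitrary $H$, there is an $\varepsilon$-tree with at most $(2k/\varepsilon)^{C\Gamma R}$ leaves, where $R:=\min\{\varepsilon^{-2},\,d\ln(8/\varepsilon)\}$. Here $\Gamma R\leqslant\varepsilon^{-4}$.*

*Proof.* We work in rounds. In round $j$, choose $h^j\in\mathcal H$ and apply Proposition 3.2 to the current box, with tolerance $\varepsilon/2$.

Consider a resulting box $[a,b]$. Let $y$ be an optimal multiplier for $M(h^j,b)$, and let $u$ be an optimal point for $M(h^j,a)$ with $\|u\|\leqslant1$. The function

$$\Pi(x,z):=c(x)+\tfrac12\langle Gz,z\rangle+\langle h(x)-Py,z\rangle-\langle y,q(x)\rangle$$

is convex in $x$ and concave in $z$. It has a saddle point $(x^j,z^j)$ on $\mathcal X\times\{\|z\|\leqslant1\}$. By Assumption C, the saddle value is at least $c(x^j)+m(x^j)$. Put $g^j:=z^j-u$. For each $x\in\mathcal X$ with $-q(x)\leqslant b$, we obtain

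$$\begin{aligned}
c(x^j)+m(x^j)&\leqslant\Pi(x,z^j)\leqslant c(x)+\langle h(x)-h^j,z^j\rangle+M(h^j,b)\\
&\leqslant c(x)+\langle h(x)-h^j,z^j\rangle+M(h^j,a)+\varepsilon/2\\
&\leqslant c(x)+M(h(x),a)+\langle h(x)-h^j,g^j\rangle+\varepsilon/2 .
\end{aligned}$$

The resulting inequality persists on subboxes.

Call $h\in\mathcal H$ *surviving* if $\langle h-h^j,g^j\rangle\geqslant\varepsilon/2$ for all rounds so far on the current path. If no point survives, Proposition 2.2 gives

$$\beta(B)\geqslant\min_j\{c(x^j)+m(x^j)\}-\varepsilon\geqslant\mu^*-\varepsilon,$$

and we stop. Suppose instead that some $h$ survives $n$ rounds. We bound $n$ for two choices of the points $h^j$, using $\|g^j\|\leqslant2$ and $\operatorname{diam}\mathcal H\leqslant2$.

(i) Let $h^{j+1}$ be the projection of $h^j$ onto the closed convex set of surviving points. Then $\|h^{j+1}-h^j\|\geqslant\varepsilon/4$, so $\|h-h^j\|^2$ decreases by at least $\varepsilon^2/16$ in each round. Hence $n\leqslant64\varepsilon^{-2}$.

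(ii) Let $h^{j+1}$ be the centroid, in the affine hull of $\mathcal H$, of the set of $h'\in\mathcal H$ with $\langle h'-h^i,g^i\rangle\geqslant0$ for all $i\leqslant j$. This set contains $h+\frac\varepsilon8(\mathcal H-h)$. By (G), $(\varepsilon/8)^d\leqslant(1-1/e)^n$, so $n\leqslant3d\ln(8/\varepsilon)$.

The better of the two choices proves the theorem. □

## 4. A lower estimate for arbitrary branching rules

We construct a nested family of point sets and a family of half-spaces. Each half-space belonging to one of the sets contains a set of the next level in its interior.

Regard $\mathbb C^2$ as $\mathbb R^4$, with $(\xi,\xi'):=\xi_1\bar\xi'_1+\xi_2\bar\xi'_2$ and $\langle\xi,\xi'\rangle=\operatorname{Re}(\xi,\xi')$. Let $t_l:=50^{-l}$. For a *word* $\omega\in\{1,i,-1,-i\}^J$, define unitary matrices and a unit vector by

$$U_l(\omega):=\begin{pmatrix}\sqrt{1-t_l^2}&-t_l\bar\omega_l\\ t_l\omega_l&\sqrt{1-t_l^2}\end{pmatrix},\qquad \xi_\omega:=U_1(\omega)\cdots U_J(\omega)\binom10 .$$

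PROPOSITION 4.1. *Let $0\leqslant\kappa\leqslant\eta$. If $\omega$ and $\omega'$ agree in their first $l-1$ letters and $\omega'_l=\pm i\omega_l$, then, with the same sign,*

$$\langle(\kappa\pm2i\eta)\xi_\omega,\ \xi_{\omega'}\rangle\geqslant\kappa+\eta t_l^2/2 .$$

*Proof.* Let $u:=U_{l+1}(\omega)\cdots U_J(\omega)\binom10$, and define $u'$ likewise from $\omega'$. Downward induction on $l$ gives $|u_2|\leqslant2t_{l+1}$ and $|u_1-1|\leqslant2t_{l+1}^2$, and the same bounds hold for $u'$.

The unitary matrix $V:=U_l(\omega)^*U_l(\omega')$ has $V_{11}=1+t_l^2(\pm i-1)$ and $|V_{12}|,|V_{21}|\leqslant2t_l$. Since $(\xi_{\omega'},\xi_\omega)=(Vu',u)$,

$$|(\xi_{\omega'},\xi_\omega)-V_{11}|\leqslant8t_lt_{l+1}+8t_{l+1}^2\leqslant t_l^2/5 .$$

Multiplying by $\kappa\mp2i\eta$ and taking real parts, we find that the required scalar product is at least $\kappa+(2\eta-\kappa)t_l^2-\sqrt5\,\eta t_l^2/5$. This proves the claim. □

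Now let $d\geqslant5$ and $\lambda\in[0,1]$. Put

$$\eta:=\tfrac15\sqrt{1-\zeta^2},\qquad C_0:=2^{10}\,50^4\eta^{-4},\qquad\varepsilon_0:=1/(2C_0).$$

Assume $\varepsilon\leqslant\varepsilon_0$, so that $\Lambda\geqslant C_0$. Let

$$n:=\min\{\lfloor(d-1)/4\rfloor,\ \lfloor\Lambda/C_0\rfloor\},$$

and let $J\geqslant1$ be the largest integer with $50^{4(J-1)}\leqslant\Lambda/(C_0n)$. Define

$$T:=\Big\lceil \frac{nJ}2\Big\rceil,\qquad \rho:=\min\Big\{\frac1{8\sqrt n},\frac\eta{\lambda n}\Big\},\qquad\kappa:=\lambda n\rho\leqslant\eta,\qquad\gamma:=\frac{\eta\rho\,t_J^2}{2},$$

where $\eta/0=+\infty$. Then

$$\gamma\geqslant8\varepsilon,\qquad T\geqslant c_0\Gamma, \tag{4.1}$$

with $c_0>0$ depending only on $\zeta$. The first inequality follows from

$$\rho/\varepsilon\geqslant\tfrac\eta2\sqrt{\Lambda/n}\geqslant16\eta^{-1}50^{2J}.$$

For the second, either $n=\lfloor\Lambda/C_0\rfloor\geqslant\Gamma/(2C_0)$, or else $n\geqslant d/8$ and $\Lambda/d\leqslant C_050^{4J}$.

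We use the variables $z=(\tau,u)=(\tau,u_1,\dots,u_n)\in\mathbb R\times(\mathbb C^2)^n$. The remaining $d-4n-1$ coordinates occur neither in $\ell$ nor in the constraints. They do not affect $M$ or $\pi$, and we omit them.

Take $\tilde z:=(1,0)$, $\ell:=-\tilde z$, $H:=0$ and $G:=-\lambda I$. The lower level then maximizes $-\psi$, where

$$\psi(z):=\tau+\tfrac\lambda2\|z\|^2 .$$

Let $\mathcal E$ consist of the following inequalities:

$$\tau+\langle(\kappa\pm2i\eta)\xi_\omega,u_j\rangle\geqslant\kappa\rho-\delta \tag{4.2}$$

for all $j\leqslant n$, all words $\omega$, both signs and $\delta\in\{0,\gamma\}$, and

$$\tau\pm5\eta\,u^{(l)}\geqslant-6\eta\rho \tag{4.3}$$

for all $4n$ real coordinates $u^{(l)}$ of $u$. Inequality (4.2) is labelled $(j,\omega,\pm,\delta)$.

Multiplying by $-\zeta$, we write each $g\in\mathcal E$ as $\langle p_g,z\rangle\leqslant\theta_g$. Here $p_g=-\zeta(1,p'_g)$ with $\|p'_g\|_1\leqslant5\eta$. Since $\zeta^2(1+25\eta^2)\leqslant1$, Assumption B holds.

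The lower level has $r$ *copies* of each $g$, so that $k=r|\mathcal E|$. A copy $s$ of $g$ has normal $p_s=p_g$ and its own right-hand side

$$v_s\in[\underline v_s,\bar v_s]:=[\theta_g,\theta_g+2w],\qquad w:=4\zeta\eta\rho .$$

Note that $\bar v_s\leqslant1$. The upper level data are

$$\mathcal X:=\{x=(v,z'):\ v\in[\underline v,\bar v],\ z'\in D(v),\ \|z'\|_\infty\leqslant1\},\qquad q(x):=-v,\qquad c(x):=\psi(z'). \tag{4.4}$$

We check Assumption C. The point $z^0:=(\kappa\rho,0)$ satisfies all inequalities in $\mathcal E$, and $\psi(z^0)\leqslant2\eta\rho$. Any $z\in D(v)$ with $\psi(z)\leqslant2\eta\rho$ has $\tau\leqslant2\eta\rho$ and $5\eta|u^{(l)}|\leqslant\tau+14\eta\rho$. Hence $\|z\|\leqslant\frac{16}5\rho\sqrt{4n+1}\leqslant1$. Thus Assumptions A–C hold, and $\mu^*=0$.

A *state* consists of a set $Y\subset\mathcal E$ and initial segments $\chi_1,\dots,\chi_n$ of words. All of these are empty at first. The *available set* $A\subset\mathcal E$ of a state contains

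- all inequalities (4.3);
- those $(j,\omega,\pm,\delta)$ for which $\omega$ begins with $\chi_j$, where $\delta=\gamma$ is required if $\chi_j$ has full length $J$.

To *accept* $g\in A$ means to add it to $Y$. If $g=(j,\omega,\pm,\delta)$ and $\chi_j$ has length $l-1<J$, we also append the letter $\pm i\omega_l$ to $\chi_j$. Acceptance never enlarges $A$.

PROPOSITION 4.2. *Let $W:=(\kappa\rho-\gamma)/2$. After fewer than $T$ acceptances, the following statements hold.*

*(i) We have $\psi(z)\geqslant W$ for every $z$ satisfying the inequalities in $A$.*

*(ii) There is a point $\hat z$ with $\|\hat z\|_\infty\leqslant1$ and $\psi(\hat z)\leqslant W-2\varepsilon$ such that*

$$\langle p_g,\hat z\rangle\leqslant\theta_g\quad(g\in Y),\qquad\langle p_g,\hat z\rangle\leqslant\theta_g+w\quad(g\in\mathcal E).$$

*Proof.* Extend each $\chi_j$ to a word $\omega^j$.

(i) Fewer than $n/2$ of the $\chi_j$ have full length. Average the $2n$ inequalities $(j,\omega^j,\pm,\delta)$, each with the smallest available $\delta$. This gives

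$$\tau+\lambda\rho\sum_j\langle\xi_{\omega^j},u_j\rangle\geqslant\kappa\rho-\gamma/2 .$$

Now use $\frac12\|u_j\|^2\geqslant\rho\langle\xi_{\omega^j},u_j\rangle-\frac12\rho^2$ and $\lambda n\rho^2=\kappa\rho$.

(ii) Take $\hat z:=(-\gamma,\rho\xi_{\omega^1},\dots,\rho\xi_{\omega^n})$. By (4.1),

$$\psi(\hat z)=\kappa\rho/2-\gamma+\lambda\gamma^2/2\leqslant W-\gamma/4\leqslant W-2\varepsilon .$$

The point $\hat z$ satisfies (4.3). It violates any inequality (4.2) by at most $\kappa\rho+\gamma+\sqrt5\,\eta\rho\leqslant w/\zeta$.

Let $(j,\omega,\pm,\delta)\in Y$. If its acceptance appended a letter, then $\hat z$ satisfies it by Proposition 4.1 and the definition of $\gamma$. Otherwise $\omega=\omega^j$ and $\delta=\gamma$, and $\hat z$ satisfies it with equality. □

PROPOSITION 4.3. *If $r\geqslant12NT/\varepsilon$, then every $\varepsilon$-tree for the problem with data (4.4) has at least $\lfloor r/(2T)\rfloor^T$ leaves.*

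*Proof.* Put $\sigma:=\varepsilon/(3T)$. At a split, call the child $\{y_s\leqslant\vartheta\}$, respectively $\{v_s\geqslant\vartheta\}$, *regular*, and the other child *exceptional*. Passing to a regular child changes neither $y^-$ nor $b$.

We descend from the root, carrying a state and an initially empty set of *marked* indices. A split with index $s$ is *critical* if $s$ is an unmarked copy of some $g\in A$, and it either splits $v_s$, or splits $y_s$ at a level $\vartheta<\sigma$.

At a noncritical split we take the regular child. At a critical split we mark $s$ and may take either child. If we take the exceptional child, we accept $g$.

We claim that *a descent with fewer than $T$ exceptional steps and at most $r/2$ critical splits ends in a box $B$ with $\beta(B)<-\varepsilon$.* Such a box is not a leaf.

Let $S$ be the set of unmarked copies of members of the current set $A$. Since $A$ has never grown, the following facts hold.

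- For $s\in S$, we have $[a_s,b_s]=[\underline v_s,\bar v_s]$, $y_s^-=0$ and $y^+_s\geqslant\sigma$.
- Each $g\in A$ has at least $r/2$ copies in $S$.
- We have $b_s=\bar v_s$ unless $s$ is a copy of a member of $Y$.
- The number $\nu:=\|y^-\|_1$ is smaller than $T\sigma=\varepsilon/3$.

We construct a feasible point of (2.3). Put $v_s:=\underline v_s+w$ for $s\in S$, and $v_s:=b_s$ otherwise. By Proposition 4.2(ii), the point $x:=(v,\hat z)$ belongs to $\mathcal X$, and $c(x)\leqslant W-2\varepsilon$.

To obtain $y$, consider the problem

$$\psi(z)+\langle Py^-,z\rangle\to\min,\qquad\langle p_g,z\rangle\leqslant\theta_g\quad(g\in A). \tag{4.5}$$

Its constraints include (4.3). At each feasible point we therefore have $\tau\geqslant-6\eta\rho$ and

$$-\langle p_s,z\rangle\leqslant\zeta(2\tau+6\eta\rho)\leqslant2\psi(z)+1\qquad\forall s.$$

By Proposition 4.2(i), the objective in (4.5) is at least

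$$(1-2\nu)\psi(z)-\nu\geqslant(1-2\nu)W-\nu\geqslant W-2\nu. \tag{4.6}$$

Thus (4.5) has a solution $z^*=(\tau^*,u^*)$, with multipliers $y'_g\geqslant0$. Its value is at most $\psi(z^0)\leqslant1/20$, because $\langle Py^-,z^0\rangle\leqslant0$. Together with (4.6) and $\nu\leqslant1/4$, this gives $\tau^*\leqslant\psi(z^*)\leqslant1$. Stationarity in $\tau$ reads

$$\zeta\Big(\nu+\sum_gy'_g\Big)=1+\lambda\tau^*,$$

so $\sum_gy'_g\leqslant N$.

Distribute each $y'_g$ equally among the copies of $g$ in $S$, and put $y_s:=y_s^-$ for $s\notin S$. For $s\in S$ we have $y_s\leqslant2N/r\leqslant y_s^+/2$. Hence $(y,v)\in B$. Formula (2.4) gives

$$co_s(y_s,v_s)=\underline v_sy_s\quad(s\in S),\qquad co_s(y_s,v_s)=b_sy_s^-\leqslant y_s^-\quad(s\notin S).$$

By duality, $\pi(\ell,y)+\sum_gy'_g\theta_g$ is the negative of the optimal value of (4.5). Using (4.6), we conclude that

$$\beta(B)\leqslant(W-2\varepsilon)-(W-2\nu)+\nu<-\varepsilon .$$

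This proves the claim.

Now take any $(i_1,\dots,i_T)\in\{1,\dots,\lfloor r/(2T)\rfloor\}^T$. Descend by making the $j$th exceptional step at the $i_j$th critical split after the preceding exceptional step, counting from the root when $j=1$. By the claim, we meet no leaf before the $T$th exceptional step. Since the tree is finite, this step is reached. Descents belonging to different sequences separate at some split, so they lead to disjoint subtrees. □

THEOREM 4.1. *For each $\zeta\in(0,1)$ there are $c_1,\varepsilon_0>0$ with the following property. Let $d\geqslant5$, $\lambda\in[0,1]$ and $0<\varepsilon\leqslant\varepsilon_0$. For all sufficiently large $k$, there is a problem satisfying Assumptions A–C, with $H=0$ and $G=-\lambda I$, for which every $\varepsilon$-tree has at least $k^{c_1\Gamma}$ leaves. In this problem $\mathcal X$ is a polytope, $q$ is linear, and $c$ is convex quadratic, or linear if $\lambda=0$.*

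*Proof.* Take $r:=\lfloor k/|\mathcal E|\rfloor$. Complete the system with $k-r|\mathcal E|$ redundant constraints having $p_s=-\tilde z$ and $\underline v_s=\bar v_s=1$. Their splits are never critical, so the proof of Proposition 4.3 is unchanged. For large $k$ we have $r\geqslant12NT/\varepsilon$ and $\lfloor r/(2T)\rfloor\geqslant\sqrt k$. Now use (4.1). □

COROLLARY 4.1. *Let $d=5$, $\zeta\in(0,1)$ and $\lambda\in[0,1]$. For all sufficiently small $\varepsilon$, there is a problem satisfying Assumptions A–C, with $H=0$ and $k\leqslant\varepsilon^{-2}$, such that*

*(i) $B_0$ is covered by $O(\varepsilon^{-15})$ boxes $B$ with $\beta(B)\geqslant\mu^*-\varepsilon$;*

*(ii) every $\varepsilon$-tree has $\exp\big(\Omega(\ln^2(1/\varepsilon))\big)$ leaves.*

*Proof.* Here $n=1$, and $T$ is of order $\ln(1/\varepsilon)$. From $50^{4J}\leqslant\Lambda\leqslant\varepsilon^{-2}$ we get $|\mathcal E|=4^{J+1}+8=O(\varepsilon^{-1/5})$. With $r:=\lceil12NT/\varepsilon\rceil$, we have $k\leqslant\varepsilon^{-2}$ for small $\varepsilon$, and $\lfloor r/(2T)\rfloor\geqslant1/\varepsilon$. Apply Propositions 2.3 and 4.3. □

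Levitin and Tichatschke also allow upper level constraints $c_i(x)+m_i(x)\leqslant0$. Suppose that such a problem is feasible and that each of its max-functions satisfies Assumptions A–C with $H_i=0$. Proposition 3.2 can then be applied to them in turn, and the bounds on the numbers of leaves multiply. By the argument of Proposition 2.2, the solution on the best leaf violates each constraint by at most $\varepsilon$ and has objective value at most $\mu^*+\varepsilon$.

We have not treated lower level equality constraints. The order of the best degree remains undetermined for $2\leqslant d\leqslant4$, and for the method applied directly to a problem with $H\neq0$. The lower estimate concerns coordinate splits and the relaxations (2.3), and it does not cover methods with additional cuts or dominance tests.
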